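\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\hI}{\widehat{\mathcal I}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\let\eps=\varepsilon

\begin{document}
\begin{center}
{\sc\Large Learning out of leaders is optimal among all small-memory selection methods: application to the $2s\log(p/s)$ threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study how many times a selection method has to go through $p$ candidate variables in order to find $s$ relevant ones hidden among independent decoys. The method may perform arbitrary computations, but it can only remember a limited number of bits and of columns. We prove that every such method behaves like one which keeps a short list of leaders and knows almost nothing about the other columns. This gives unconditional lower bounds with exact constants. In the Gaussian linear model with $s=p^{\theta+o(1)}$, $\theta<1$, alternating correlation screening and least squares is optimal pass by pass, for every profile of coefficients. For an arbitrary joint law of the response and of a fixed number of relevant variables, we identify exactly which variables can be found in $r$ passes. For equal coefficients and fewer than $(2-\eps)s\log(p/s)$ observations, no method for which the product of passes and memory is at most $sp^{o(1)}$ finds a positive fraction of the support. Without noise, we determine the exact exponent of this product at every sample size.
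\end{abstract}

\section{Introduction}

Consider the linear model $Y=X\beta+u$ with $n$ observations, a much larger number $p$ of predictors, and $s$ nonzero coefficients. Mougeot, Picard and Tribouley (2011) select variables in this model with the procedure LOL, for Learning Out of Leaders. It keeps the predictors most correlated with $Y$, called the leaders, fits least squares on them, and thresholds the result. They present it as a compromise between filtering methods, which look at each predictor once, and wrapping or optimization methods, which return to the predictors many times. They report a belief among practitioners that little is lost by filtering. They also test their procedure by hiding the thirteen Boston Housing variables among 2100 artificial independent ones.

This raises a question which the analysis of a particular algorithm cannot settle. When is it \emph{necessary} to return to the predictors, and how many times? A better statistic than the correlation might do in one pass what LOL would do in ten. A compressed summary of all the columns might be more useful than a list of leaders. Many passes might gradually amplify a signal too weak for any filter.

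We show that, when the irrelevant predictors are independent and the memory is small, none of this happens. We allow any procedure which reads the columns in order $r$ times and carries at most $B$ bits and $B$ whole columns from one column to the next. There are three results.

$\bullet$ In the Gaussian linear model, a scalar recursion gives the proportion of relevant variables which iterated LOL finds in $r$ passes. No procedure with $B\le sp^{o(1)}$ can guarantee a larger proportion (Theorem \ref{linear}).

$\bullet$ For any fixed joint law of the response and the relevant variables, the variables which can be found in $r$ passes with memory $p^{o(1)}$ are exactly those reached by $r$ sweeps of forward selection, with mutual information as the criterion (Theorem \ref{fixed}).

$\bullet$ For equal coefficients, in linear and single-index models, one filtering pass has the same sample threshold as the best procedure with $rB\le sp^{o(1)}$ (Theorem \ref{index}). In the linear case this threshold is $2s\log(p/s)$.

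\medskip
Sufficient conditions for stagewise selection are numerous. We mention Fan and Lv (2008), Needell and Tropp (2009), Donoho et al.\ (2012), and recently Chen et al.\ (2026) and Kapetanios et al.\ (2026). Fletcher et al.\ (2009) showed that correlation thresholding suffers from unequal coefficients. The positive halves of our theorems are close to known results. The recursion appears in the decoding of sparse superposition codes (Joseph and Barron 2014, Rush et al.\ 2017). Separate likelihood ratio tests go back to Malyutov and Mateev (1980). For selection by mutual information and for streamwise selection, see Fleuret (2004) and Zhou et al.\ (2006). Our contribution is the converses.

The sample size $2s\log(p/s)$ is what $\ell_1$ minimization requires (Donoho and Tanner 2009). Exhaustive search needs much less when the noise is small (Reeves et al.\ 2019). The evidence that this gap is intrinsic comes from particular families of algorithms. Gamarnik and Zadik (2022) obtain an obstruction to local search at this order of magnitude. Bandeira et al.\ (2022) find the detection threshold of low-degree polynomials, which gives the constant $2$ for recovery only as $\log s/\log p\to0$. Celentano et al.\ (2020) prove that message passing is optimal among first order methods, for a bounded number of iterations and $p$ proportional to $n$. Our bounds restrict only passes and memory, and they give the constant $2$ for every limit of $\log s/\log p$ in $[0,1)$. Memory lower bounds are known when the \emph{observations} arrive in a stream (Steinhardt and Duchi 2015, Dudeja and Hsu 2024). There the items are independent given the parameter. Here the relevant columns are tied together by the response, and this dependence is the reason why a second pass can help.

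Our main tool comes from complexity theory and cryptography. It is the density-restoring partition of G\"o\"os et al.\ (2016, 2017), which is closely related to the presampling of Unruh (2007) and Coretti et al.\ (2018). Mao et al.\ (2025) used it to bound the number of rounds in pointer chasing. We build the partition under the law with no relevant variable, and change the measure only on those relevant variables which have become leaders. The cost is then the information carried by these variables alone, which is what produces exact constants.

Section \ref{sec2} describes the procedures and the model, and states the result for the linear model together with the proposition behind all the lower bounds. Section \ref{sec3} treats arbitrary variables hidden among artificial ones. Section \ref{sec4} is devoted to the threshold $2s\log(p/s)$. All proofs are in Section \ref{sec5}.

\section{Selection in several passes and theoretical properties}\label{sec2}

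\subsection{The procedures}

The data are a response $Y\in\R^n$ and columns $X_1,\dots,X_p\in\R^n$. We write $[p]=\{1,\dots,p\}$, and $\|\cdot\|$ is the Euclidean or the operator norm.

Let $r,B\ge1$ be integers. An \emph{$(r,B)$-procedure} reads $X_1,\dots,X_p$ in this order, $r$ times. Its state is a pair $(W,K)$, where $W\in\{0,1\}^B$ and $K\subset[p]$, $|K|\le B$, is the set of kept columns. At the start $K$ is empty. On reading $X_j$, it moves to a state $(W',K')$ with $K'\subset K\cup\{j\}$. The new state is any measurable function of the time, the old state, $Y$, $(X_k)_{k\in K}$, $X_j$ and an independent random seed. At the end it outputs a set $\hI$ of at most $B$ indices, computed from the final state, $Y$, the kept columns and the seed. Thus $Y$ and the kept columns are available with infinite precision, and computation is free.

With prescribed thresholds and a prescribed maximal number of leaders, LOL makes one pass. Its iterated version is the following.

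\begin{center}
\begin{tabular}{|l|ll|}\hline
$\hI\leftarrow\mathrm{ILOL}(X,Y,r,c)$ & {\bf Input:} & data $X,Y$, number of passes $r$, level $c>0$\\
& {\bf Output:} & the set of leaders $\hI=\cL_r$\\ \hline
\end{tabular}
\end{center}

Start from $\cL_0=\emptyset$. Let $R_t$ be the residual of the least squares fit of $Y$ on the columns in $\cL_t$, and put
\begin{equation}\label{ilol}
\cL_{t+1}=\cL_t\cup\Big\{j:\ |\langle X_j,R_t\rangle|\ge\|R_t\|\sqrt{2c\log p}\Big\}.
\end{equation}
No leader is added once there are $2s$ of them. One bit per leader records whether it dates from the current pass, so ILOL is an $(r,2s)$-procedure. The second thresholding of LOL will not be needed.

The class also contains methods with dense iterates. Suppose that an algorithm alternates multiplications by $X^t$ and by $X$, and applies coordinatewise maps to its vectors in $\R^p$. Proximal gradient for the Lasso and approximate message passing are examples. Coordinate $j$ of each iterate can be recomputed from $X_j$ and the past vectors in $\R^n$. If numbers are stored with $O(\log p)$ bits, $t$ iterations therefore take $O(t)$ passes and $O(tn\log p)$ bits.

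\subsection{Model assumptions and selection criteria}

Let $(Y,U_1,\dots,U_s)$ be a real random vector in which each $U_i$ has the same law $\mu$. We draw $n$ independent copies and use the same letters for the resulting columns. The \emph{positions} $J=(J_1,\dots,J_s)$ are unknown distinct elements of $[p]$, and $X_{J_i}=U_i$. The other columns are \emph{decoys}: their entries have law $\mu$ and are independent of each other and of everything else. In the lower bounds, the procedure may know the law of $(Y,U_1,\dots,U_s)$.

The numbers of true and false positives are $\TP=\#\{i:J_i\in\hI\}$ and $\FP=|\hI|-\TP$. A procedure is \emph{consistent} if $\TP=s$ and $\FP=0$ with probability tending to one. It achieves \emph{almost full recovery} if $\TP/s\to1$ and $\FP/s\to0$ in probability. In all limits, $n$ and $p$ tend to infinity.

For $T\subset[s]$, let $\ell_T$ be the density of one copy of $(Y,U_T)$ with respect to $\mathrm{Law}(Y)\otimes\mu^{\otimes T}$, when it exists. We denote by $\iota_T$ the sum of $\log\ell_T$ over the $n$ observations. In particular $\iota_\emptyset=0$.

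The \emph{Gaussian linear model} is the case where $Y=\sum_i\beta_iU_i+\sigma u$, with $U_1,\dots,U_s,u$ independent $N(0,1)$ and $\sigma>0$ fixed. For this model we assume:
\begin{itemize}
\item {\bf Sparsity:} $s\to\infty$ and $s=p^{\theta+o(1)}$ for some $\theta\in[0,1)$.
\item {\bf Profile:} the numbers $w_i=s\beta_i^2$ lie in a fixed interval $[w_-,w_+]\subset(0,\infty)$, and their empirical law converges weakly to a law $\nu$.
\item {\bf Sample size:} $n\sim2\lambda s\log p$ for some $\lambda>0$.
\end{itemize}

\subsection{Performances}

For $\gamma>0$, define
\begin{equation}\label{rec}
v_0=\sigma^2+\int w\,d\nu,\qquad v_{t+1}=\sigma^2+\int_{\gamma w<v_t}w\,d\nu,\qquad \phi_r(\gamma)=\nu\{w:\gamma w\ge v_{r-1}\}.
\end{equation}
Here $v_t$ is the variance left unexplained after $t$ passes. It is nonincreasing in $t$ and in $\gamma$, so $\phi_r(\gamma)$ is nondecreasing in $r$ and in $\gamma$. Let $v_\infty$ and $\phi_\infty$ be the limits. We call $\gamma$ \emph{regular} if no $v_t/\gamma$, $0\le t\le\infty$, is an atom of $\nu$. Each $v_t/\gamma$ is strictly decreasing in $\gamma$, so all but countably many $\gamma$ are regular.

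\begin{theorem}\label{linear}
Consider the Gaussian linear model.
\begin{enumerate}
\item[(i)] Let $c>1-\theta$ with $\lambda/c$ regular, and fix $r$. Whatever the positions, $\mathrm{ILOL}(X,Y,r,c)$ satisfies $\TP/s\to\phi_r(\lambda/c)$ and $\FP/s\to0$ in probability.
\item[(ii)] Let $b\in[\theta,1)$, $\gamma>\lambda/(1-b)$ and $\eps>0$. Take any sequence of $(r,B)$-procedures with $rB\le p^{b+o(1)}$. If $r$ is fixed, there are positions for which
$$P\big(\TP/s>\phi_r(\gamma)+\eps\big)\to0 .$$
For arbitrary $r$, possibly growing with $p$, and uniformly random positions,
$$P\big(\TP/s>\phi_\infty(\gamma)+\eps\big)\to0 .$$
\end{enumerate}
\end{theorem}

Take $b=\theta$ and let $\gamma_*=\lambda/(1-\theta)$, which is the limit of $n/(2s\log(p/s))$. Both $\lambda/c$ and $\gamma$ can be taken arbitrarily close to $\gamma_*$. So whenever $\phi_r$ is continuous at $\gamma_*$, the best proportion that can be guaranteed in $r$ passes with memory $sp^{o(1)}$ is exactly $\phi_r(\gamma_*)$. In particular we obtain the price of limiting the number of stages.

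\begin{corollary}\label{range}
Fix $r$ and $\Delta\ge2$, and consider the models with $\sigma^2\le w_-$ and $v_0\le\Delta w_-$. If $\gamma_*>4\Delta^{1/r}$, then in each of them ILOL with a suitable $c$ achieves almost full recovery in $r$ passes. If $\gamma_*<(\Delta/2)^{1/r}/(r+1)$, then in one of them no procedure with $r$ passes and $B\le sp^{o(1)}$ does so for all positions.
\end{corollary}

Hence, for fixed $r$, the required sample size is of order $\Delta^{1/r}s\log(p/s)$. No fixed number of stages removes the dependence on $\Delta$, whereas $\lceil\log\Delta\rceil$ stages do.

All our lower bounds follow from the next proposition, which holds for any law of $(Y,U_1,\dots,U_s)$. Call a procedure \emph{discrete} if it is deterministic and uses each column only through $\psi(X_j)$, for some map $\psi$ from $\R^n$ to a finite set. We show in Section \ref{sec5} that this is no restriction.

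Cut $[p]$ into $M$ intervals, called blocks, each of length at least $N>s$. A procedure then makes $rM$ \emph{steps}, each consisting in reading one block. Assign every $i\in[s]$ to a block, and let $J$ be uniform among the positions compatible with this assignment. Write $J_A=\{J_i:i\in A\}$.

\begin{proposition}\label{main}
Let $p\ge10$, $\eta\in(0,1]$, $\Lambda>0$ and $m=4(rMB\log p+\Lambda)/\eta$. For every discrete $(r,B)$-procedure there are random sets $\emptyset=A_0\subset A_1\subset\dots\subset A_{rM}\subset[s]$ with the following properties. The elements of $A_t\setminus A_{t-1}$ are assigned to the block read at step $t$. For all disjoint $T,A\subset[s]$,
\begin{equation}\label{out}
P\big(A_{rM}=T,\ J_A\subset\hI\big)\le e^{\eta s}\Big(\frac m{N-s}\Big)^{|A|}.
\end{equation}
If $\ell_{T\cup A}$ exists, then for every $L\ge0$,
\begin{multline}\label{reach}
P\big(A_t=T\cup A\text{ for some }t\big)\\
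\le e^{\eta s}\Big[P\big(\iota_{T\cup A}-\iota_T>L|A|\big)+P\big(\iota_{T\cup A}>\Lambda\big)+e^{-\Lambda}+\Big(\frac{me^L}{N-s}\Big)^{|A|}\Big].
\end{multline}
\end{proposition}

One can think of $A_t$ as the set of relevant variables which the procedure has noticed after $t$ steps. By (\ref{out}), it can only guess the others. By (\ref{reach}), each part of $A_t$ must carry, given $Y$ and the rest of $A_t$, an information of at least about $\log(N/m)$ per variable.

\section{Optimal selection in an `instrumental' setting}\label{sec3}

We now consider an idealized form of the Boston Housing experiment. The number $s$ and the law of $(Y,U_1,\dots,U_s)$ are fixed. The relevant variables may be dependent and heavy tailed, and they may act on $Y$ in any way. We only assume that their joint law with $Y$ has finite Kullback--Leibler divergence from $\mathrm{Law}(Y)\otimes\mu^{\otimes s}$, and that
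$$\frac{\log p}{n}\to h\in[0,\infty),\qquad n=p^{o(1)}.$$

For $i\notin T$, let $I(i|T)$ be the mutual information between $U_i$ and $(Y,U_T)$ for one observation. It is nondecreasing in $T$. Given an ordering $\pi$ of $[s]$ and a level $g\ge0$, start from $T=\emptyset$ and go through $[s]$ in the order $\pi$, adding $i$ to the current $T$ whenever $I(i|T)>g$. Let $T_r(\pi,g)$ be the set obtained after $r$ such sweeps. We call $g$ \emph{noncritical} if $g=0$ or if $g$ differs from all the numbers $I(i|T)$.

The following procedure uses no knowledge of the law or of $s$. Fix an enumeration of the rationals and quantize all the data by cutting $\R$ at the first $\lfloor\log n\rfloor$ of them. On reading a column which is not yet a leader, compute its empirical mutual information with the vector formed by $Y$ and the current leaders. Make it a leader if this exceeds $(\log p)/n+n^{-1/4}$, unless there are already $\lceil\log n\rceil$ leaders. Output the leaders after $r$ passes. This is an $(r,\lceil\log n\rceil)$-procedure.

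\begin{theorem}\label{fixed}
Let the positions be uniformly random, and let $\pi$ be the order in which the relevant variables appear.
\begin{enumerate}
\item[(i)] With probability tending to one, the above procedure selects no decoy and selects $J_i$ for every $i\in T_r(\pi,h)$.
\item[(ii)] Let $b\in[0,1)$ with $(1-b)h$ noncritical. For any sequence of $(r,B)$-procedures with $rB\le p^{b+o(1)}$, with probability tending to one, $\hI$ contains no $J_i$ with $i\notin T_r(\pi,(1-b)h)$.
\end{enumerate}
\end{theorem}

For $b=0$ the two sets coincide. This gives the exact sample size for consistent selection. Put
$$C_r=\max_{\emptyset=D_0\subset D_1\subset\dots\subset D_r=[s]}\ \ \min_{1\le t\le r}\ \min_{i\in D_t\setminus D_{t-1}}I(i|D_{t-1}),$$
where the inclusions need not be strict.

\begin{corollary}\label{capacity}
Fix $r$. Consistent selection with $r$ passes and memory $p^{o(1)}$ is possible if $h<C_r$ and impossible if $h>C_r$.
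\end{corollary}

The critical sample size is thus $(\log p)/C_r$. The case $h=0$ is also informative. If every $U_i$ is independent of $Y$, as for $Y=U_1U_2$ with independent signs, nothing can be found unless $rB\ge p^{1-o(1)}$. In general, small memory suffices exactly when the variables can be ordered so that none is independent of the vector formed by $Y$ and its predecessors. This resembles the staircase condition found by Abbe et al.\ (2022) for the training of neural networks.

\section{The threshold $2s\log(p/s)$}\label{sec4}

\subsection{Equal coefficients}

Let $U_1,\dots,U_s$ be independent $N(0,1)$. Suppose that $Y$ depends on them only through $Z=s^{-1/2}\sum_iU_i$, with a fixed conditional law. This covers linear regression with or without noise, logistic regression and phase retrieval. Let $H_k$ be the orthonormal Hermite polynomials and $e_k(Y)=E[H_k(Z)|Y]$. We assume that $Y$ and $Z$ are not independent. Let $\kappa$ be the first $k\ge1$ with $e_k\ne0$, which is the generative exponent of Damian et al.\ (2024), and let $\alpha=E\,e_\kappa(Y)^2$.

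\begin{theorem}\label{index}
Let $s\to\infty$, $s=p^{\theta+o(1)}$ with $\theta\in[0,1)$, and $n\sim2\lambda\alpha^{-1}s^\kappa\log p$ with $\lambda>0$. Let the positions be uniformly random.
\begin{enumerate}
\item[(i)] If $\lambda>1-\theta$, a $(1,2s)$-procedure which tests each column separately achieves almost full recovery.
\item[(ii)] Assume that $\kappa=1$ or $\theta=0$. If $b\in[\theta,1)$ and $\lambda<1-b$, every sequence of $(r,B)$-procedures with $rB\le p^{b+o(1)}$ has $\TP/s\to0$ in probability.
\end{enumerate}
\end{theorem}

For $Y=Z+\sigma u$ we have $\kappa=1$ and $\alpha=1/(1+\sigma^2)$. The threshold is then $2(1+\sigma^2)s\log(p/s)$. Below it, the iterative methods of Section \ref{sec2} still fail after $p^{\delta}$ iterations, for any $\delta<(1-\theta-\lambda)/2$. For $Y=|Z|$ we have $\kappa=2$ and $\alpha=1$, and the threshold is $2s^2\log p$ when $\theta=0$.

The dependence on $b$ cannot be improved in general.

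\begin{corollary}\label{tradeoff}
Let $Y=Z$ and $n\sim2\lambda s\log p$, and put $b_*=\max(\theta,1-\lambda)$. If $b>b_*$, almost full recovery is possible with one pass and $B\le p^b$. If $b<b_*$, every sequence of procedures with $rB\le p^{b}$ has $\TP/s\to0$ in probability.
\end{corollary}

\subsection{Conclusion and comments}

Among small-memory methods, filtering is optimal when the relevant variables play equal roles. Further passes help by letting strong variables uncover weaker ones, and forward selection extracts all of this benefit.

The lower bounds concern sequential access to the columns with $rB$ below $p$. They do not apply to all polynomial time algorithms. Nor do they cover statistics of all pairs of columns, such as the coherence which LOL uses to limit its number of leaders. They remain valid for any class of designs containing the model of Section \ref{sec2}, but the matching upper bounds use the independence of the decoys.

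\section{Proofs}\label{sec5}

We first reduce the lower bounds to discrete procedures. Fix the law of $J$ and condition on the seed. A procedure is then a finite family of finite-valued measurable functions of $Y$ and of some columns, with one function for each time and state. Take refining finite partitions of $\R^n$ which generate the Borel sets. By martingale convergence, outside an event of arbitrarily small probability, all these functions agree with functions of $Y$ and of the cells containing the same columns. So there is a discrete $(r,B)$-procedure with the same output with probability at least $1-1/n$.

Let $P_J$ be the law of the data given $J$. For $T\subset[s]$, let $P_J^T$ be the law obtained by replacing the columns $J_i$, $i\notin T$, with fresh decoys and leaving $Y$ unchanged. The law $P^\emptyset=P^\emptyset_J$ does not depend on $J$. Proposition \ref{main} rests on the following lemma.

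\begin{lemma}\label{leaders}
Let $p\ge10$ and $\eta>0$. For every discrete $(r,B)$-procedure there are sets $\emptyset=F_0\subset\dots\subset F_{rM}=F\subset[p]$, which are functions of $(X,Y)$ only, such that $F_t\setminus F_{t-1}$ lies in the block read at step $t$ and
\begin{equation}\label{size}
E^\emptyset\exp\big(\eta(|F|-rMB)/2\big)\le p^{rMB}.
\end{equation}
Moreover, put $A_t=\{i:J_i\in F_t\}$. For every $J$ and all $T,A\subset[s]$,
\begin{align}
P_J(A_t=T\text{ for some }t)&\le e^{\eta s}P_J^T(J_T\subset F),\label{dom1}\\
P_J(A_{rM}=T,\ J_A\subset\hI)&\le e^{\eta s}P_J^T(J_A\subset\hI).\label{dom2}
\end{align}
\end{lemma}

\begin{proof}
We work conditionally on $Y$. Let $\zeta_j=\psi(X_j)$, let $q$ be its law and let $\cA$ be the finite support of $q$. Put $Q=q^{\otimes p}$, which is the law of $\zeta$ given $Y$ under $P^\emptyset$. For $\xi\in\cA^D$ write $q(\xi)=\prod_{j\in D}q(\xi_j)$.

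\emph{Construction.} We build refining partitions of $\cA^p$, indexed by $t$. Each atom $G$ of the $t$-th partition comes with a set $F_t$ and has three properties.
\begin{enumerate}
\item[(a)] $G$ is a product over the blocks, and $\zeta_{F_t}$ is constant on $G$.
\item[(b)] The state after step $t$ is constant on $G$, and its kept columns belong to $F_t$.
\item[(c)] $Q(\zeta_D=\xi\,|\,G)\le e^{\eta|D|}q(\xi)$ for all $D\subset[p]\setminus F_t$ and $\xi\in\cA^D$.
\end{enumerate}
By (a), it is enough to check (c) inside each block. At time $0$ the only atom is $\cA^p$.

Let $G$ be an atom at time $t-1$, and let $\cB$ be the block read at step $t$. By (a) and (b), the state $(W,K)$ after this step is, on $G$, a function of $\zeta_\cB$. Also $K\setminus F_{t-1}\subset\cB$. Split $G$ according to $(W,K)$ and to the value $\xi'$ of $\zeta_{K\setminus F_{t-1}}$. Give the corresponding piece $G'$ the weight $\omega(G')=q(\xi')$. The sum of the weights is at most the number of states, hence at most $(2p+2)^B$.

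Next split each $G'$ as follows. Start with $G^*=G'$. While $G^*$ is not empty, choose a set $D\subset\cB\setminus(F_{t-1}\cup K)$, maximal for inclusion, such that for some $\xi$
\begin{equation}\label{heavy}
Q(\zeta_D=\xi\,|\,G^*)\ge e^{\eta|D|}q(\xi).
\end{equation}
The empty set qualifies, so $D$ exists. Declare $G''=G^*\cap\{\zeta_D=\xi\}$ an atom at time $t$, with $F_t=F_{t-1}\cup K\cup D$, and remove it from $G^*$.

Only the factor of $G$ in the block $\cB$ has been modified, so (a) and (b) hold for $G''$. If (c) failed for some $D'\subset\cB\setminus F_t$, then $D'$ would be nonempty and $D\cup D'$ would satisfy (\ref{heavy}), against maximality. So (c) holds too. The construction depends on $Y$ only through finitely many finite transition tables, so it is measurable.

\emph{Size of $F$.} For an atom $G$ at time $t$, put $d_t=\log\big(q(\zeta_{F_t})/Q(G)\big)$. Then $d_0=0$, and $d_t\ge0$ by (a). With the notation above, (\ref{heavy}) reads $Q(G'')\ge e^{\eta|D|}q(\xi)Q(G^*)$. Therefore
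$$d_t+\eta|D|\le d_{t-1}+\log\Xi_t,\qquad\text{where }\ \Xi_t=\omega(G')\,\frac{Q(G)}{Q(G^*)} .$$
At most $B+|D|$ indices enter $F$ at this step. Summing over $t$ gives
$$\eta(|F|-rMB)\le\sum_t\log\Xi_t .$$
Inside a piece $G'$, the quantity $Q(G^*|G)$ decreases from $Q(G'|G)$ to $0$, by $Q(G''|G)$ at each removal. Hence
$$\sum_{G''\subset G'}\frac{Q(G''|G)}{Q(G^*|G)^{1/2}}\le\int_0^{Q(G'|G)}z^{-1/2}dz=2\,Q(G'|G)^{1/2}.$$
By the Cauchy--Schwarz inequality,
$$E_Q\big[\Xi_t^{1/2}\,\big|\,G\big]\le2\sum_{G'}\big(\omega(G')Q(G'|G)\big)^{1/2}\le2(2p+2)^{B/2}\le p^B .$$
Successive conditioning proves (\ref{size}).

\emph{Domination.} Fix $J$ and an atom $G$ at time $t$ on which $A_t=T$. For $\xi\in\cA^s$, Bayes' formula and the constancy of $\zeta_{J_T}$ on $G$ give
$$Q(G\,|\,\zeta_J=\xi)=Q(G\,|\,\zeta_{J_T}=\xi_T)\ \frac{Q(\zeta_{J_{T^c}}=\xi_{T^c}\,|\,G)}{q(\xi_{T^c})}\le e^{\eta s}\,Q(G\,|\,\zeta_{J_T}=\xi_T),$$
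where the inequality is (c). Average over $\xi$ with the conditional law of $(\psi(U_i))_{i\le s}$ given $Y$. This yields
$$P_J(G\,|\,Y)\le e^{\eta s}P_J^T(G\,|\,Y).$$
The event on the left of (\ref{dom1}) is the disjoint union of the atoms at which $A_t=T$ holds for the first time, and $J_T\subset F$ on each of them. The event on the left of (\ref{dom2}) is a disjoint union of final atoms, because $\hI$ is constant on these. Summing over the atoms and integrating over $Y$ proves both inequalities.
\end{proof}

\subsection{Proof of Proposition \ref{main}}

Take the sets $A_t$ of Lemma \ref{leaders}. Let $P^T$ be the joint law of $J$ and of data drawn from $P_J^T$. Under $P^T$ the data depend on $J$ only through $(J_i)_{i\in T}$. Given the data and these positions, reveal the $J_i$, $i\in A$, one at a time. Each is uniform on a set of at least $N-s$ indices. So for any set $F'$ determined by the data,
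\begin{equation}\label{guess}
P^T(J_A\subset F',\ |F'|\le m)\le\big(m/(N-s)\big)^{|A|}.
\end{equation}
Since $|\hI|\le B\le m$, (\ref{dom2}) and (\ref{guess}) give (\ref{out}).

By (\ref{dom1}), the left side of (\ref{reach}) is at most
$$e^{\eta s}\big[P^{T\cup A}(|F|>m)+P^{T\cup A}(J_A\subset F,\ |F|\le m)\big].$$
By (\ref{size}) and the choice of $m$, $P^\emptyset(|F|>m)\le e^{-2\Lambda}$. The density of $P^{T\cup A}$ with respect to $P^\emptyset$ is $\exp\iota_{T\cup A}$, evaluated at $Y$ and the columns $J_{T\cup A}$. So the first probability is at most $P(\iota_{T\cup A}>\Lambda)+e^{-\Lambda}$. The density of $P^{T\cup A}$ with respect to $P^T$ is $\exp(\iota_{T\cup A}-\iota_T)$. So the second probability is at most
$$P(\iota_{T\cup A}-\iota_T>L|A|)+e^{L|A|}P^T(J_A\subset F,\ |F|\le m),$$
and (\ref{guess}) completes the proof. \qed

\medskip
In every application below, the blocks have lengths $\lfloor p/M\rfloor$ or $\lceil p/M\rceil$, the numbers $M$ and $1/\eta$ are $p^{o(1)}$, and $\Lambda\le p^{b+o(1)}$. Then $m\le p^{b+o(1)}$ and $N-s=p^{1-o(1)}$. For a small fixed $\delta>0$ we take
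\begin{equation}\label{L}
L=(1-b-2\delta)\log p>0,\qquad\text{so that}\qquad \frac{m}{N-s}\le\frac{me^L}{N-s}\le p^{-\delta}
\end{equation}
for large $p$. When $J$ is uniformly random, we condition on the assignment of the relevant variables to the blocks.

\subsection{Proofs of Theorem \ref{linear} and Corollary \ref{range}}

We need one computation, which also serves for Theorem \ref{index}. Let $(Z,Y)$ be as in Section \ref{sec4}, and let $0<z<1$. Let $Z'$ be standard Gaussian, jointly Gaussian with $Z$ with correlation $\sqrt z$, and independent of $Y$ given $Z$. Let $E_0$ denote expectation under the product of the laws of $Z'$ and $Y$.

\begin{lemma}\label{renyi}
The law of $(Z',Y)$ has a density $f_z$ with respect to this product. It satisfies $E_0f_z^2\le1/(1-z)$ and, for fixed $\rho\in(-1,1]$,
$$E_0f_z^{1+\rho}=1+\Big(\frac{\rho(1+\rho)}2\,\alpha+o(1)\Big)z^\kappa\qquad\text{as }z\to0 .$$
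\end{lemma}

\begin{proof}
Since $E[H_k(Z')|Z]=z^{k/2}H_k(Z)$, the density is $f_z=\sum_{k\ge0}z^{k/2}H_k(Z')e_k(Y)$. The terms are orthogonal under $E_0$ and $Ee_k^2\le1$. So the series converges in $L^2$ and the first bound holds. Write $f_z=1+z^{\kappa/2}\chi_z$. Then $E_0\chi_z=0$ and $\chi_z\to H_\kappa(Z')e_\kappa(Y)$ in $L^2$. The function $\Phi(y)=\big((1+y)^{1+\rho}-1-(1+\rho)y\big)/y^2$ is bounded and continuous on $[-1,\infty)$, with $\Phi(0)=\rho(1+\rho)/2$. Hence
$$z^{-\kappa}\big(E_0f_z^{1+\rho}-1\big)=E_0\big[\chi_z^2\,\Phi(z^{\kappa/2}\chi_z)\big]\to\alpha\,\Phi(0).\qedhere$$
\end{proof}

Let $\iota(z)$ be the sum of $\log f_z$ over $n$ independent copies of $(Z',Y)$. By Lemma \ref{renyi} and Markov's inequality, for each $\rho\in(0,1/2)$ there is $z_\rho>0$ such that, for $z\le z_\rho$ and all real $y$,
\begin{align}
P(\iota(z)>y)&\le\exp\big(-\rho\,[\,y-(1+2\rho)n\alpha z^\kappa/2\,]\big),\label{up}\\
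P(\iota(z)\le y)&\le\exp\big(-\rho\,[\,(1-2\rho)n\alpha z^\kappa/2-y\,]\big).\label{down}
\end{align}

In the linear model, put $V(T)=\sigma^2+\sum_{i\notin T}\beta_i^2$. Given a regular $\gamma$, let $S_0=\emptyset$ and $S_l=\{i:\gamma w_i\ge v_{l-1}\}$ for $1\le l\le\infty$, with the convention $\infty-1=\infty$. These sets increase with $l$. By regularity, for each $l\le\infty$,
\begin{equation}\label{lim}
V(S_l)\to v_l,\qquad\text{and}\qquad |S_l|/s\to\phi_l(\gamma)\ \text{ if } l\ge1 .
\end{equation}

\paragraph{Proof of (ii).} Since $\phi_r$ is monotone, we may decrease $\gamma$ and assume that it is regular. Choose $\gamma_1\in(\lambda/(1-b),\gamma)$, and then $\rho\in(0,1/2)$ and $\delta>0$ with $(1+2\rho)\lambda/\gamma_1<1-b-3\delta$. Fix $M$ so large that $x=1/M$ satisfies
$$3x\le\eps,\qquad 5xw_+\le\sigma^2(1-\gamma_1/\gamma),\qquad 2x/\gamma_1\le z_\rho,$$
where $z_\rho$ refers to the case $Y=Z$, for which $\kappa=\alpha=1$. Take $k=\lceil xs\rceil$, $\eta=1$ and $\Lambda=s\log^2p$. Consider any assignment with at most $2xs$ relevant variables per block.

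Call a disjoint pair $(T,A)$ \emph{weak} if $|A|=k$ and $\gamma_1w_i<V(T)$ for all $i\in A$. The ratio $\ell_{T\cup A}/\ell_T$ is the density $f_z$ of the standardized Gaussian pair $\big(\sum_{i\in A}\beta_iU_i,\ Y-\sum_{i\in T}\beta_iU_i\big)$, with $z=\sum_{i\in A}\beta_i^2/V(T)$. For a weak pair, $z\le k/(\gamma_1s)$. So (\ref{up}) gives, for large $p$,
$$P(\iota_{T\cup A}-\iota_T>Lk)\le p^{-\rho\delta k}.$$
The first bound of Lemma \ref{renyi} gives $P(\iota_{T\cup A}>\Lambda)\le e^{-\Lambda}(V(\emptyset)/\sigma^2)^n\le e^{-\Lambda/2}$.

There are at most $3^s$ disjoint pairs, and $(3e)^sp^{-\rho\delta k}\to0$. Sum (\ref{reach}) over the weak pairs and (\ref{out}) over all pairs with $|A|=k$, and use (\ref{L}). Since $V(T)\ge V(T\cup A)$, the following two statements hold with probability tending to one:
\begin{itemize}
\item for every $t$, fewer than $k$ elements $i\in A_t$ satisfy $\gamma_1w_i<V(A_t)$;
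\item fewer than $k$ elements $i\notin A_{rM}$ satisfy $J_i\in\hI$.
\end{itemize}
The rest of the argument is deterministic. Fix $1\le l\le\infty$. We claim that, for large $p$ and every $t$,
\begin{equation}\label{barrier}
|A_t\setminus S_{l-1}|\le4xs\quad\Longrightarrow\quad|A_t\setminus S_l|<k .
\end{equation}
Indeed, the hypothesis and (\ref{lim}) give $V(A_t)\ge v_{l-1}-5xw_+\ge v_{l-1}\gamma_1/\gamma$, and this exceeds $\gamma_1w_i$ for every $i\notin S_l$. Note also that $k-1<xs$.

\emph{Arbitrary $r$.} For uniform positions, each block contains at most $2xs$ relevant variables with probability tending to one. If $|A_{t-1}\setminus S_\infty|<k$, then $|A_t\setminus S_\infty|\le3xs$, and (\ref{barrier}) gives $|A_t\setminus S_\infty|<k$. By induction this holds at the last step. Hence $\TP\le|S_\infty|+2xs$, and (\ref{lim}) concludes.

\emph{Fixed $r$.} Sort the relevant variables by increasing $w_i$ and assign them to the blocks in this order, in groups of size at most $\lceil s/M\rceil$. We show by induction on $t$ that $|A_t\setminus S_l|<k$ at every step $t$ of pass $l$. Let $t_0=(l-1)M$. By the induction hypothesis, $|A_{t_0}\setminus S_{l-1}|<k$ and $|A_{t-1}\setminus S_l|<k$.

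If all the variables of the current block belong to $S_l$, then $A_t\setminus S_l=A_{t-1}\setminus S_l$. Otherwise, because of the ordering, no variable of an earlier block belongs to $S_l$. Then $A_t\setminus S_{l-1}$ is covered by $A_{t_0}\setminus S_{l-1}$, by $A_{t-1}\setminus S_l$ and by the variables of the current block. It has at most $4xs$ elements, and (\ref{barrier}) applies.

Thus $\TP\le|S_r|+2xs$ with probability tending to one when $J$ is drawn as in Proposition \ref{main}. By averaging, the same is true for some deterministic positions. \qed

\paragraph{Proof of (i).} Let $\gamma=\lambda/c$. For $d\le n$, the singular values of an $n\times d$ standard Gaussian matrix are within $\sqrt d+y$ of $\sqrt n$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek 2001). By a union bound, there are constants $C,\delta_0>0$ such that, with probability tending to one:
\begin{itemize}
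\item $\|X_D\|\le C\sqrt n$ whenever $|D|\le2s$;
\item the least singular value of $X_D$ is at least $\sqrt n/2$ whenever $D$ contains at most $\delta_0s$ decoys.
\end{itemize}

We prove by induction on $t$ that $|\cL_t\,\triangle\,J_{S_t}|=o_P(s)$, which is trivial for $t=0$. This also shows that the limit of $2s$ leaders is not reached, and with (\ref{lim}) it gives the result. Put
$$R^\circ=Y-\sum_{i\in S_t}\beta_iU_i,\qquad g_j=\langle X_j,R^\circ\rangle/n,\qquad\tau=\sqrt{v_t/(\gamma s)} .$$
Then $\|R^\circ\|^2/n\to v_t$ in probability. For the relevant columns, a variance computation gives
\begin{equation}\label{rel}
\sum_{i\le s}\big(g_{J_i}-\beta_i1_{\{i\notin S_t\}}\big)^2=O_P(s/n)=o_P(1).
\end{equation}
Given $R^\circ$, the $g_j$ of the decoys are centered Gaussian, and $\tau$ equals $(1+o_P(1))\sqrt{2c\log p}$ times their standard deviation. So their maximal modulus is $O_P(s^{-1/2})$. Moreover, if $c(1-\delta)^2>1-\theta$, only $o_P(s)$ of them exceed $(1-\delta)\tau$ in modulus.

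Let $\Pi$ be the projection on the columns in $\cL_t$. Then
$$R_t-R^\circ=(\mathrm{Id}-\Pi)\sum_{i\in S_t,\ J_i\notin\cL_t}\beta_iU_i\ -\ \Pi R^\circ .$$
The sum has $o_P(s)$ terms, so its norm is $o_P(\sqrt n)$. The bound on the least singular value gives $\|\Pi R^\circ\|^2\le4n\sum_{j\in\cL_t}g_j^2$. This is $o_P(n)$ by (\ref{rel}), the bound on the maximum over the decoys, and the induction hypothesis. Hence $\|R_t-R^\circ\|=o_P(\sqrt n)$.

It follows that the test in (\ref{ilol}) compares $|\langle X_j,R_t\rangle|/n$ with $(1+o_P(1))\tau$. It also follows that
$$\max_{|D|\le s}\ \sum_{j\in D}\big(\langle X_j,R_t\rangle/n-g_j\big)^2\le C^2\|R_t-R^\circ\|^2/n=o_P(1).$$
So for each small fixed $\delta$, only $o_P(s)$ columns have $|\langle X_j,R_t\rangle/n-g_j|\ge\delta\tau/4$. Up to $o_P(s)$ exceptions, the test therefore rejects the decoys. Up to $o_P(s)$ further exceptions, given by (\ref{rel}), it accepts the variables $i\notin S_t$ with $|\beta_i|\ge(1+\delta)\tau$ and rejects those with $|\beta_i|\le(1-\delta)\tau$. Since $v_t/\gamma$ is not an atom of $\nu$, the limiting proportion of the remaining variables tends to $0$ with $\delta$. Finally, $|\beta_i|\ge\tau$ means $i\in S_{t+1}$. This completes the induction. \qed

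\paragraph{Proof of Corollary \ref{range}.} By (\ref{rec}), $v_{t+1}\le\sigma^2+v_t/\gamma$. For $\gamma\ge4\Delta^{1/r}$ this gives
$$v_{r-1}\le\tfrac43w_-+\Delta w_-\gamma^{1-r}\le\gamma w_- ,$$
so $\phi_r(\gamma)=1$. Apply (i) with a regular $\lambda/c$ in $(4\Delta^{1/r},\gamma_*)$.

For the converse, let $a=(\Delta/2)^{1/r}$ and $\sigma=w_-=1$, and let $\nu$ put mass $1/(r+1)$ on each of $1,a,\dots,a^r$. Then $v_0\le2a^r=\Delta$. If $\gamma<a/(r+1)$, induction gives $v_t\ge a^{r-t}/(r+1)>\gamma a^{r-t-1}$ for $t<r$. In particular $v_{r-1}>\gamma$, so $\phi_r(\gamma)\le r/(r+1)$. Apply (ii) with $b=\theta$ and $\gamma\in(\gamma_*,a/(r+1))$. \qed

\subsection{Proofs of Theorem \ref{fixed} and Corollary \ref{capacity}}

\paragraph{Proof of (i).} Let an i.i.d.\ sequence of length $n$ be independent of a second sequence, and suppose that the pairs take at most $d$ values. By the method of types (Csisz\'ar and K\"orner 2011, Chapter 2), their empirical mutual information exceeds $y$ with probability at most $(n+1)^de^{-ny}$. Here $d\le(1+\log n)^{s+2}$. So the probability that some decoy passes the test against $(Y,U_T)$ for some $T\subset[s]$ is at most $2^s(n+1)^d\exp(-n^{3/4})$, which tends to $0$. Outside this event all the leaders are relevant at all times.

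If $I(i|T)>h$, the mutual information still exceeds $h$ after one of our quantizations, because they are nested and generate the Borel sets. Empirical mutual information increases under refinement. By the law of large numbers, with probability tending to one, $U_i$ passes the test against $(Y,U_T)$ for all such pairs $(i,T)$. Since $I(i|T)$ is monotone in $T$, the leaders then contain the current set of the sweeps at all times. \qed

\paragraph{Proof of (ii).} Let $g=(1-b)h$. Take $M=\lceil\log p\rceil$, $\eta=1$ and $\Lambda=n^2$. With probability tending to one, the relevant variables lie in distinct blocks. We condition on such an assignment, which determines $\pi$.

Consider a pair $(i,T)$ with $I(i|T)\le g$. The variable $\iota_{T\cup\{i\}}-\iota_T$ is a sum of $n$ i.i.d.\ integrable terms with mean $I(i|T)$. If $g=0$, it vanishes almost surely. If $g>0$, then $I(i|T)<g$, and $\lim L/n>I(i|T)$ when $\delta$ is small enough in (\ref{L}). In both cases it exceeds $L$ with probability tending to $0$. The law of large numbers also gives $P(\iota_{T\cup\{i\}}>n^2)\to0$.

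There are finitely many pairs. By (\ref{reach}), with probability tending to one,
$$I\big(i\,\big|\,A_t\setminus\{i\}\big)>g\qquad\text{for all }t\text{ and all }i\in A_t .$$
At most one variable $i$ enters at step $t$, namely that of the current block, and then $I(i|A_{t-1})>g$. By monotonicity and induction, $A_t$ is contained in the current set of the sweeps at level $g$. Hence $A_{rM}\subset T_r(\pi,g)$. By (\ref{out}), with probability tending to one, $\hI$ contains no $J_i$ with $i\notin A_{rM}$. \qed

\paragraph{Proof of Corollary \ref{capacity}.} If $h<C_r$, take an optimal chain $(D_t)$. By induction $D_t\subset T_t(\pi,h)$ for every $\pi$, and (i) applies.

If $h>C_r$, choose $b$ so that $g=(1-b)h$ is noncritical and exceeds $C_r$. Put $D_0=\emptyset$ and $D_t=D_{t-1}\cup\{i\notin D_{t-1}:I(i|D_{t-1})>g\}$. Then $D_r\ne[s]$, by the definition of $C_r$. Let $\pi$ list $[s]\setminus D_r$ first, then $D_r\setminus D_{r-1}$, and so on down to $D_1$. In sweep $t$, the variables outside $D_t$ are visited while the current set is still $D_{t-1}$. So $T_r(\pi,g)=D_r$. This order occurs with probability $1/s!$, and (ii) excludes consistency. \qed

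\subsection{Proofs of Theorem \ref{index} and Corollary \ref{tradeoff}}

For $0<|A|<s$, the law of $Y$ given $U_A$ depends only on $Z'=|A|^{-1/2}\sum_{i\in A}U_i$. So $\ell_A=f_{|A|/s}(Z',Y)$, and $\iota_A$ has the law of $\iota(|A|/s)$.

\paragraph{Proof of (i).} Let $0<c<\lambda$. Keep column $j$ when the sum over the observations of $\log f_{1/s}(X_j,Y)$ exceeds $c\log p$. By Markov's inequality, a decoy is kept with probability at most $p^{-c}$. By (\ref{down}) with small $\rho$, a relevant column is kept with probability tending to one. So the filter keeps $s-o_P(s)$ relevant columns and $O_P(p^{1-c})$ decoys. Take $c>1-\theta$, and stop if $2s$ columns have been kept. \qed

\paragraph{Proof of (ii).} Choose $\rho\in(0,1/2)$ and $\delta>0$ with $(1+2\rho)\lambda<1-b-3\delta$.

Suppose first that $\kappa=1$. Fix $M$ so large that $x=1/M$ satisfies $3x\le z_\rho$, and take $k=\lceil xs\rceil$, $\eta=1$ and $\Lambda=s\log p$. With probability tending to one, each block contains at most $2xs$ relevant variables. If $k\le|A|\le3xs$, then (\ref{up}) gives
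$$P(\iota_A>\Lambda)\le P(\iota_A>L|A|)\le p^{-\rho\delta k}.$$
Sum (\ref{reach}) with $T=\emptyset$ over these sets. The probability that some $|A_t|$ falls in $[k,3xs]$ is at most $4(2e)^sp^{-\rho\delta k}$, which tends to $0$. Since $|A_t|$ increases by at most $2xs$ per step, it stays below $k$. By (\ref{out}), summed over the pairs with $|A|=k$, we get $\TP\le2xs$ with probability tending to one. As $x$ is arbitrarily small, $\TP/s\to0$.

Suppose now that $\theta=0$. Take $M=s^3$, $\eta=1/s$ and $\Lambda=\log p$. With probability $1-O(1/s)$ the relevant variables lie in distinct blocks, so that the first nonempty $A_t$, if any, is a singleton. By (\ref{up}) with $z=1/s$ and by (\ref{reach}), a singleton occurs with probability at most $4es\,p^{-\rho\delta}$, which tends to $0$. By (\ref{out}), $P(A_{rM}=\emptyset,\ \TP>0)\le es\,p^{-\delta}\to0$. \qed

\paragraph{Proof of Corollary \ref{tradeoff}.} If $b<\theta$, then $\TP\le B=o(s)$. If $\theta\le b<1-\lambda$, apply Theorem \ref{index}(ii).

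Let $b>b_*$. Run the filter above with $\max(0,1-b)<c<\lambda$. It keeps $o_P(p^b)$ columns, which include all but $o_P(s)$ of the relevant ones. Output a set $D$ of at most $s$ kept columns which minimizes $\|Y-s^{-1/2}\sum_{j\in D}X_j\|$. Since $\|X_{J_{[s]}}\|=O_P(\sqrt n)$, the set of kept relevant columns achieves the value $o_P(\sqrt n)$.

Now fix $\delta>0$ and a set $D$ with $|D\,\triangle\,J_{[s]}|\ge\delta s$. The vector $Y-s^{-1/2}\sum_{j\in D}X_j$ has independent centered Gaussian entries of variance at least $\delta$. Its norm is below $\eps\sqrt n$ with probability at most $(C\eps/\sqrt\delta)^n$, where $C$ is an absolute constant. There are at most $(p+1)^s=e^{O(n)}$ sets $D$ of size at most $s$. Taking $\eps$ small enough shows that $|\hI\,\triangle\,J_{[s]}|<\delta s$ with probability tending to one. \qed

\vspace{0.5cm}
\noindent{\Large\bf References}

{\small
\begin{description}
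\item[{\rm Abbe, E., Boix-Adser\`a, E. and Misiakiewicz, T.}] (2022). The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. \textit{COLT}.
\item[{\rm Bandeira, A., El Alaoui, A., Hopkins, S., Schramm, T., Wein, A. and Zadik, I.}] (2022). The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \textit{NeurIPS}.
\item[{\rm Celentano, M., Montanari, A. and Wu, Y.}] (2020). The estimation error of general first order methods. \textit{COLT}.
\item[{\rm Chen, Z., Li, J., Tian, K. and Zhu, Y.}] (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.
\item[{\rm Coretti, S., Dodis, Y., Guo, S. and Steinberger, J.}] (2018). Random oracles and non-uniformity. \textit{EUROCRYPT}.
\item[{\rm Csisz\'ar, I. and K\"orner, J.}] (2011). \textit{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press.
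\item[{\rm Damian, A., Pillaud-Vivien, L., Lee, J. and Bruna, J.}] (2024). Computational-statistical gaps in Gaussian single-index models. \textit{COLT}.
\item[{\rm Davidson, K. and Szarek, S.}] (2001). Local operator theory, random matrices and Banach spaces. \textit{Handbook of the Geometry of Banach Spaces}, \textbf{1}.
\item[{\rm Donoho, D. and Tanner, J.}] (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. \textit{J. Amer. Math. Soc.}, \textbf{22}.
\item[{\rm Donoho, D., Tsaig, Y., Drori, I. and Starck, J.-L.}] (2012). Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. \textit{IEEE Trans. Inform. Theory}, \textbf{58}.
\item[{\rm Dudeja, R. and Hsu, D.}] (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \textit{Ann. Statist.}, \textbf{52}.
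\item[{\rm Fan, J. and Lv, J.}] (2008). Sure independence screening for ultrahigh dimensional feature space. \textit{J. Roy. Statist. Soc. B}, \textbf{70}.
\item[{\rm Fletcher, A., Rangan, S. and Goyal, V.}] (2009). Necessary and sufficient conditions for sparsity pattern recovery. \textit{IEEE Trans. Inform. Theory}, \textbf{55}.
\item[{\rm Fleuret, F.}] (2004). Fast binary feature selection with conditional mutual information. \textit{J. Mach. Learn. Res.}, \textbf{5}.
\item[{\rm Gamarnik, D. and Zadik, I.}] (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \textit{Ann. Statist.}, \textbf{50}.
\item[{\rm G\"o\"os, M., Lovett, S., Meka, R., Watson, T. and Zuckerman, D.}] (2016). Rectangles are nonnegative juntas. \textit{SIAM J. Comput.}, \textbf{45}.
\item[{\rm G\"o\"os, M., Pitassi, T. and Watson, T.}] (2017). Query-to-communication lifting for BPP. \textit{FOCS}.
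\item[{\rm Joseph, A. and Barron, A.}] (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. \textit{IEEE Trans. Inform. Theory}, \textbf{60}.
\item[{\rm Kapetanios, G., Sarafidis, V. and Ventouri, A.}] (2026). Model selection in high-dimensional linear regression using boosting with multiple testing. arXiv:2602.19705.
\item[{\rm Malyutov, M. and Mateev, P.}] (1980). Screening designs for non-symmetric response function. \textit{Mat. Zametki}, \textbf{27}.
\item[{\rm Mao, X., Yang, G. and Zhang, J.}] (2025). Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. \textit{ITCS}.
\item[{\rm Mougeot, M., Picard, D. and Tribouley, K.}] (2011). A new selection method for high-dimensional instrumental setting: application to the growth rate convergence hypothesis. arXiv:1103.3967.
\item[{\rm Needell, D. and Tropp, J.}] (2009). CoSaMP: iterative signal recovery from incomplete and inaccurate samples. \textit{Appl. Comput. Harmon. Anal.}, \textbf{26}.
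\item[{\rm Reeves, G., Xu, J. and Zadik, I.}] (2019). The all-or-nothing phenomenon in sparse linear regression. \textit{COLT}.
\item[{\rm Rush, C., Greig, A. and Venkataramanan, R.}] (2017). Capacity-achieving sparse superposition codes via approximate message passing decoding. \textit{IEEE Trans. Inform. Theory}, \textbf{63}.
\item[{\rm Steinhardt, J. and Duchi, J.}] (2015). Minimax rates for memory-bounded sparse linear regression. \textit{COLT}.
\item[{\rm Unruh, D.}] (2007). Random oracles and auxiliary input. \textit{CRYPTO}.
\item[{\rm Zhou, J., Foster, D., Stine, R. and Ungar, L.}] (2006). Streamwise feature selection. \textit{J. Mach. Learn. Res.}, \textbf{7}.
\end{description}}

\end{document}
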